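# The Complexity of Learning Half-Spaces with Membership Queries Is Asymptotic to the Teaching Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact identification of half-spaces over $\{0,1,\ldots,k-1\}^n$ by membership queries. For fixed $n\ge3$ we prove that the optimal number of queries exceeds the teaching dimension by only $O(\log^{(n-1)/2}k)$. For $n\ge4$ the ratio of the two quantities tends to 1 as $k\to\infty$, and it does so uniformly in $n$. We also show that both lie between $(C_1\log k)^{n-2}$ and $(C_2\log k)^{n-2}$ for all $n\ge3$ and $k\ge2$, where $C_1,C_2$ are absolute constants.

## 1 Introduction

Let $\mathrm{HS}_k^n$ be the class of half-spaces over $\{0,1,\ldots,k-1\}^n$. We compare the number $\mathrm{MEMB}(\mathrm{HS}_k^n)$ of membership queries needed to identify an unknown half-space with the teaching dimension $\mathrm{TD}(\mathrm{HS}_k^n)$, which is the number of queries needed to verify a correct guess.

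V. N. Shevchenko and N. Yu. Zolotykh [17] described the minimum teaching set of a half-space and deduced that, for fixed $n$,
$$\mathrm{MEMB}(\mathrm{HS}_k^n)\ge \mathrm{TD}(\mathrm{HS}_k^n)\ge C_n\log^{n-2}k. \tag{1}$$
A. Yu. Chirkov and Zolotykh [4] later proved that $\mathrm{TD}(\mathrm{HS}_k^n)=\Theta(\log^{n-2}k)$ for fixed $n$. With the halving method of M. Yu. Moshkov [15] and T. Hegedüs [9], this gives $\mathrm{MEMB}(\mathrm{HS}_k^n)=O(\log^{n-1}k/\log\log k)$ for $n\ge3$. We know of no better published upper bound.

We sharpen both inequalities in (1). Our main result, Theorem 12, says that for fixed $n\ge3$
$$\mathrm{MEMB}(\mathrm{HS}_k^n)=\mathrm{TD}(\mathrm{HS}_k^n)+O\big(\log^{(n-1)/2}k\big).$$
So for $n\ge4$ the first inequality in (1) is an asymptotic equality, *with leading constant 1*. The proof rests on a local counterpart of the structure theorem of [17]. The domain can be covered by few cells, and on each cell a half-space is determined by boundedly many points of its minimum teaching set (Theorem 7). The same method applies to the integer points of a polytope (Theorem 11).

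The constant $C_n$ in (1) comes from an estimate of S. I. Veselov [18] whose coefficient is $n^{-\Theta(n)}$ (see formula (11) in [20]). In Theorem 14 we prove that for all $n\ge3$ and $k\ge2$
$$\frac1{8n^2}\Big(\frac2e\ln k\Big)^{n-2}\le \mathrm{TD}(\mathrm{HS}_k^n)\le 24n^3\big(2\lceil\log_2k\rceil\big)^{n-2}.$$
This determines $\mathrm{TD}(\mathrm{HS}_k^n)$, and with Theorem 12 also $\mathrm{MEMB}(\mathrm{HS}_k^n)$, up to a factor $2^{O(n)}$ when both parameters vary (Corollary 15).

The remaining questions are collected in Sect. 7.

## 2 Preliminaries

We mostly keep the notation of [17]. Let $M\subset\mathbb R^n$ be finite and non-empty. An affine function $f$ with no zeros on $M$ *defines* the *half-space* $\{x\in M\mid f(x)<0\}$. The class of all half-spaces over $M$ is $\mathrm{HS}(M)$. Put $E_k=\{0,\ldots,k-1\}$ and $\mathrm{HS}_k^n=\mathrm{HS}(E_k^n)$, where $k\ge2$. The *label* of a point says whether it belongs to the half-space in question.

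The learner has to identify an unknown $c\in\mathrm{HS}(M)$ by asking for labels of points of $M$ [1]. The least worst-case number of queries of a deterministic learner is $\mathrm{MEMB}(\mathrm{HS}(M))$. Only queries are counted.

Let $h\in\mathrm{HS}(M)$ and $S,Z\subseteq M$. We say that $S$ *determines* $Z$ (for $h$) if every half-space that agrees with $h$ on $S$ agrees with $h$ on $Z$. This relation is transitive. A *teaching set* is a set that determines $M$. The teaching set $T(h)$ of least cardinality is unique, and $\mathrm{TD}(\mathrm{HS}(M))=\max_h|T(h)|$. The queries of a learner form a teaching set of the target, so $\mathrm{MEMB}\ge\mathrm{TD}$.

A point is *essential* for $h$ if changing its label alone gives another half-space. For $M=E_k^n$ the set $T(h)$ consists exactly of the essential points (Theorem 9 of [17] and the remark after it).

We write $\log$ for $\log_2$. Constants in $O(\cdot)$ are from now on absolute, and those in $O_n(\cdot)$ depend only on $n$. The linear part of an affine function $t$ is $\bar t$. For a finite non-empty set $Z$ put $D(Z)=\mathrm{Conv}(Z-Z)$. By $\mathcal P(n,l,\gamma)$, $\gamma\ge2$, we denote the class of polytopes in $\mathbb R^n$ given by at most $l$ inequalities whose coefficients and right-hand sides are integers of absolute value at most $\gamma$.

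Besides Helly's theorem we use four known facts.

**Counting** [6]. $|\mathrm{HS}(M)|\le2|M|^n$.

**Nets** [7, 2]. There is an absolute constant $\kappa\ge3$ with the following property. Let $h\in\mathrm{HS}(M)$, $0<\varepsilon\le1/2$, and let the points of $X\subseteq M$ carry non-negative weights. Then there is $R\subseteq X$ with $|R|\le\kappa n\varepsilon^{-1}\ln(1/\varepsilon)$ such that any half-space agreeing with $h$ on $R$ differs from $h$ on at most an $\varepsilon$-fraction of the total weight. This is the $\varepsilon$-net theorem for the symmetric differences of half-spaces with $h$, a family of VC-dimension at most $n+1$.

**Flatness** (Khinchine; see [11]). Let $A\subseteq\mathbb R^n$ be an affine subspace of positive dimension spanned by integer points, and let $K\subset A$ be a compact convex set without integer points. Then some non-constant affine function on $A$ takes integer values on $A\cap\mathbb Z^n$ and varies by at most $\phi_n$ on $K$, where $\phi_n$ depends only on $n$. (If $K$ has empty interior in $A$, apply the usual statement to a small neighbourhood of $K$.)

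**Triangulation** (Chirkov; see Lemma 1 of [4] and Sect. 1 of [20]). A $d$-dimensional polytope with at most $l$ facets is a union of $O_d(l^{\lfloor d/2\rfloor})$ simplices of dimension $d$ spanned by its vertices.

## 3 Auxiliary Results

In the first two lemmas we regard affine functions as points of $\mathbb R^{n+1}$. A condition $f(x)<0$ or $f(x)>0$ then describes an open convex set. If finitely many such conditions are compatible, they have a solution without zeros on $M$.

**Lemma 1.** *For any $h\in\mathrm{HS}(M)$, each point $x\in M$ is determined by at most $n+1$ points of $T(h)$.*

*Proof.* For each $y\in T(h)$ take the condition that $f$ gives $y$ its label in $h$. Add the condition that $f$ gives $x$ the opposite of its label in $h$. These conditions are incompatible, since $T(h)$ is a teaching set. By Helly's theorem some $n+2$ or fewer of them are incompatible. The added condition is one of these, because the others are compatible. □

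The next lemma is a version of the centerpoint argument of W. Maass and Gy. Turán [12].

**Lemma 2.** *For any non-empty $V\subseteq\mathrm{HS}(M)$ there is $h\in\mathrm{HS}(M)$ such that at each point of $M$ at most $(1-\frac1{n+2})|V|$ members of $V$ disagree with $h$.*

*Proof.* Take all conditions $f(x)<0$ or $f(x)>0$, $x\in M$, that are violated by fewer than $|V|/(n+2)$ members of $V$. Any $n+2$ of them hold for some member of $V$. By Helly's theorem they all hold for some half-space $h$, and this $h$ has the required property. □

We combine this with the greedy ordering of queries due to Moshkov [15] and Hegedüs [9].

**Lemma 3.** *Let $r\ge3$, and let a set $S(h)\subseteq M$ with $|S(h)|\le r$ be assigned to each $h\in\mathrm{HS}(M)$. At any moment the learner can run a procedure that finds some $h$ agreeing with the target on $S(h)$, with at most*
$$|S(h)|+\Big(n+2+\frac r{\ln r}\Big)\ln\frac{|V|}{|V'|}$$
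*queries. Here $V$ and $V'$ are the sets of half-spaces consistent with the answers before and after the procedure.*

*Proof.* We work in rounds. Let $V_0$ be the set of consistent half-spaces at the start of a round, and choose $h$ for $V_0$ by Lemma 2. Query the points of $S(h)$ one at a time, always taking a remaining point at which the largest number of currently consistent half-spaces disagree with $h$. If all answers agree with $h$, stop. This last round costs $|S(h)|$ queries. At the first disagreement, start a new round.

Suppose a round ends with a disagreement at its $j$th query. Let $m_i$ be the number of consistent half-spaces that disagree with $h$ at the $i$th point just before it is queried. These $j$ sets of half-spaces are disjoint, and $m_1\ge\cdots\ge m_j$ by the greedy choice. Exactly $m_j$ half-spaces survive the round, and
$$m_j\le|V_0|/j,\qquad m_j\le\Big(1-\frac1{n+2}\Big)|V_0|.$$
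Thus the logarithm of the number of consistent half-spaces drops by at least $\max\{\ln j,\frac1{n+2}\}$. The ratio of $j$ to this drop is at most $n+2$ for $j\le2$, and at most $r/\ln r$ for $3\le j\le r$. Summing over the rounds gives the bound. □

In the rest of this section and in the next one, $M\subset\mathbb Z^n$.

**Lemma 4.** *Let $Z\subset\mathbb Z^n$ be finite and non-empty, let $t$ be an affine function, and let $G$ be one of the sets $\{t\ge0\}$, $\{t>0\}$. Then there is $S\subseteq(Z+2D(Z))\cap G\cap\mathbb Z^n$ such that $|S|\le5^n$ and $Z\cap G\subseteq\mathrm{Conv}\,S$.*

*Proof.* We may assume that $Z\cap G\ne\emptyset$. Let $p$ minimize $t$ on $Z\cap G$. Put $D=D(Z)$ and
$$U=\{u\in D\cap\mathbb Z^n\mid\bar t(u)\ge0\}.$$
Then $Z\cap G\subseteq p+U$.

Go through $U$ in order of non-decreasing $\bar t$, and keep $u$ unless $u-v\in\frac12D$ for some $v$ kept earlier. Let $U_0$ be the set of kept vectors. The sets $v+\frac14D$, $v\in U_0$, are disjoint and lie in $\frac54D$. Comparing volumes in the linear hull of $D$ gives $|U_0|\le5^n$.

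For each $u\in U$ there is $v\in U_0$ with $u-v\in\frac12D$ and $\bar t(u-v)\ge0$. Hence $w=2(u-v)$ belongs to $U$, and $u=\frac12(2v+w)$. So every linear function $\psi$ satisfies
$$\max_U\psi\le\tfrac12\max_{2U_0}\psi+\tfrac12\max_U\psi .$$
Therefore $U\subseteq\mathrm{Conv}(2U_0)$, and we can take $S=p+2U_0$. □

**Corollary 5.** *If $\emptyset\ne Z\subseteq M$ and $(Z+2D(Z))\cap\mathbb Z^n\subseteq M$, then for any $h\in\mathrm{HS}(M)$ the set $Z$ is determined by at most $2\cdot5^n$ points of $M$.*

*Proof.* Let $f$ define $h$. Apply Lemma 4 to $\{f>0\}$ and to $\{-f>0\}$. Points with a common label determine all points of $M$ in their convex hull. □

If the separating hyperplane passes through the centre of a region, the labels in that region determine most of a much larger one.

**Lemma 6.** *Let $f$ define $h\in\mathrm{HS}(M)$. Let $A$ be an affine subspace of positive dimension spanned by integer points, and let $z\in A$, $f(z)=0$. Let $B=-B$ be a non-empty compact convex set with $z+B\subseteq A$ and $(z+5B)\cap\mathbb Z^n\subseteq M$. Let $\lambda\ge1$. Then there is $S\subseteq M$, $|S|\le2\cdot5^n$, such that the points of $M\cap(z+\lambda B)$ not determined by $S$ lie on at most $5\lambda\phi_n+1$ hyperplanes of $A$.*

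*Proof.* Put $Y=(z+B)\cap\mathbb Z^n$. If $Y\neq\emptyset$, then $Y+2D(Y)\subseteq z+5B$, and Corollary 5 gives a set $S$ that determines $Y$. If $Y=\emptyset$, take $S=\emptyset$.

Let $X$ be the set of points of $M\cap(z+\lambda B)$ not determined by $S$, and suppose that $X\ne\emptyset$. Choose $x\in X$ with the largest $|f(x)|$. Some affine function $f_1$ has the same sign as $f$ on $Y$ and the opposite sign at $x$. Multiplying both functions by a non-zero constant, we may assume that $f(x)=\lambda$ and $f_1(x)<0$. Put
$$K=\{u\in B\mid |f(z+u)|\le1\},\qquad v=(x-z)/\lambda .$$
The set $K$ is compact, convex and symmetric. Moreover $X\subseteq z+\lambda K$, $v\in K$ and $f(z+v)=1$.

We claim that some translate of $\frac15K$ in $A$ has no integer points. Suppose not. Let $w$ maximize $\bar f_1$ on $K$, and choose integer points
$$y_+\in z+\tfrac12v-\tfrac15w+\tfrac15K,\qquad y_-\in z-\tfrac12v+\tfrac15w+\tfrac15K .$$
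Both lie in $z+K$, hence in $Y$. We have $f(y_+)\ge\frac12-\frac25>0$, and likewise $f(y_-)<0$. By the choice of $w$,
$$f_1(z+\tfrac12v)\ge f_1(y_+)>0>f_1(y_-)\ge f_1(z-\tfrac12v).$$
So $f_1$ increases in the direction $v$, and $f_1(x)=f_1(z+\lambda v)>0$. This contradiction proves the claim.

By the flatness theorem, some non-constant affine function on $A$ is integral on $A\cap\mathbb Z^n$ and varies by at most $5\lambda\phi_n$ on $z+\lambda K$. It takes at most $5\lambda\phi_n+1$ values on $X$. □

## 4 Local Structure of Teaching Sets of Half-Spaces

Call a non-empty set $Z\subseteq M$ a *cell* of $M$ if there is an affine function $t$, non-negative on $Z$, such that
$$(\mathrm{Conv}\,Z+5D(Z))\cap\{t\ge0\}\cap\mathbb Z^n\subseteq M. \tag{2}$$
Thus a cell can be enlarged inside the domain in all directions, except across one wall. Single points are cells, and so are non-empty subsets of cells.

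**Theorem 7.** *For any cell $Z$ of $M$ and any $h\in\mathrm{HS}(M)$, some $O_n(1)$ points of $T(h)$ determine $Z$.*

*Proof.* By Lemma 1 it suffices to find $O_n(1)$ points of $M$ that determine $Z$. We use induction on the dimension of the affine hull $A$ of $Z$. In dimension 0 take $Z$ itself.

Let the dimension be positive, and let $f$ define $h$. Put $D=D(Z)$ and
$$Q=(\mathrm{Conv}\,Z+2D)\cap\{t\ge0\}.$$
This is a compact convex subset of $A$. It contains $Z$, and $Q\cap\mathbb Z^n\subseteq M$. If $f$ has no zeros on $Q$, all integer points of $Q$ have the same label. Then Lemma 4 with $G=\{t\ge0\}$ gives at most $5^n$ of them that determine $Z$.

Otherwise let $z$ be a zero of $f$ in $Q$ with the largest value $\tau=t(z)\ge0$. On the convex set $Q\cap\{t>\tau\}$ the sign of $f$ is constant. So Lemma 4 with $G=\{t>\tau\}$ gives at most $5^n$ points of $M$ that determine $Z\cap\{t>\tau\}$.

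For the rest of $Z$ put
$$B=\tfrac15\{u\in3D\mid|\bar t(u)|\le\tau\}.$$
Since $z\in\mathrm{Conv}\,Z+2D$ and $t(z)=\tau$, we have
$$Z\cap\{t\le\tau\}\ \subseteq\ z+5B\ \subseteq\ (\mathrm{Conv}\,Z+5D)\cap\{t\ge0\}.$$
By (2), Lemma 6 applies with $\lambda=5$. It gives at most $2\cdot5^n$ points that determine all points of $Z\cap\{t\le\tau\}$ outside at most $25\phi_n+1$ hyperplanes of $A$. The non-empty intersections of $Z$ with these hyperplanes are cells of smaller dimension, and the induction hypothesis applies to them. □

We now cover a polytope by cells. Subdivision by geometric progressions goes back to [16, 8, 5], and [4] uses it together with a triangulation.

**Lemma 8.** *Let $P\in\mathcal P(n,l,\gamma)$ have dimension $d\ge1$, and let $P\cap\mathbb Z^n\subseteq M$. Then $P\cap\mathbb Z^n$ is a union of $O_n(l^{\lfloor n/2\rfloor}\log^{d-1}\gamma)$ cells of $M$.*

*Proof.* By the triangulation theorem it suffices to cover the integer points of one $d$-simplex spanned by vertices of $P$ with $O_n(\log^{d-1}\gamma)$ cells. Let $\beta_0,\ldots,\beta_d$ be its barycentric coordinates. By Cramer's rule, the coordinates of its vertices have numerators and denominators bounded by $\gamma^{O_n(1)}$. By Cramer's rule again, every non-zero barycentric coordinate of an integer point of the simplex is at least $\gamma^{-O_n(1)}$.

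Each point has a barycentric coordinate not less than $1/(d+1)$. At the cost of a factor $d+1$, we consider only points with $\beta_0\ge1/(d+1)$. Let $\delta=1/(10(d+1))$. Put two such integer points in one class if

- they have the same value of $\lfloor\beta_d/\delta\rfloor$, and
- for each $i=1,\ldots,d-1$, their coordinates $\beta_i$ are both zero or lie in the same interval $((1+\delta)^{-j-1},(1+\delta)^{-j}]$, $j\in\mathbb Z$.

There are $O_n(\log^{d-1}\gamma)$ classes.

Let $Z$ be a class, $p\in\mathrm{Conv}\,Z$ and $u\in D(Z)$. Then $|\bar\beta_i(u)|\le\delta\beta_i(p)$ for $1\le i\le d-1$, and $|\bar\beta_d(u)|\le\delta$. The coordinates sum to 1, so $|\bar\beta_0(u)|\le2\delta$. It follows that $\beta_0,\ldots,\beta_{d-1}$ are non-negative at $p+5u$. Hence (2) holds with $t$ any affine extension of $\beta_d$ to $\mathbb R^n$. □

For the cube we can first remove one dimension.

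**Lemma 9.** *For any $h\in\mathrm{HS}_k^n$ there is $S\subseteq E_k^n$, $|S|=O_n(1)$, such that the points not determined by $S$ lie on $O_n(1)$ hyperplanes.*

*Proof.* Let $f$ define $h$. Let $S_0$ consist of the vertices of the cube $[0,k-1]^n$ and, for each edge on which $f$ vanishes, the two consecutive integer points that enclose the zero. If $f$ has no zeros in the cube, $S_0$ determines all points. Otherwise let $Q$ be the set of zeros of $f$ in the cube. It is the convex hull of the zeros on the edges.

Let $x$ be a point not determined by $S_0$. Some affine function has the same sign as $f$ on $S_0$ and the opposite sign at $x$. A convex combination $f_1$ of this function and $f$ vanishes at $x$ and still has the sign of $f$ on $S_0$. Thus $f_1$ vanishes on the same edges as $f$, inside the same unit segments, and $x$ is a convex combination of these zeros. Consequently $x$ is at $\ell_\infty$-distance at most 1 from $Q$.

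Let $\eta$ range over the $2n$ functions $y\mapsto y_i$ and $y\mapsto k-1-y_i$, and put $m_\eta=\max_Q\eta$. Every undetermined point satisfies $0\le\eta(x)\le m_\eta+1$. If some $m_\eta<1$, all such points lie on two hyperplanes.

Suppose that all $m_\eta\ge1$. For each $\eta$ choose a point of $Q$ where $m_\eta$ is attained, and let $z\in Q$ be the mean of these $2n$ points. Then $\eta(z)\ge m_\eta/(2n)$, so every undetermined point satisfies $0\le\eta(x)\le4n\,\eta(z)$. With $r_i=\min\{z_i,k-1-z_i\}$ this gives $|x_i-z_i|\le4nr_i$ for all $i$. Apply Lemma 6 with $A=\mathbb R^n$, $B=\prod_i[-r_i/5,r_i/5]$ and $\lambda=20n$, and add the resulting set to $S_0$. □

## 5 Bounds for the Complexity of Learning Half-Spaces

The learner below queries a whole teaching set only once. It may be the teaching set of a wrong hypothesis, but a cheap preliminary test ensures that the errors affect few cells.

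**Lemma 10.** *Let $Z_1,\ldots,Z_N\subseteq M$ and $s\ge1$. Suppose that for every $h\in\mathrm{HS}(M)$ and every $i$ some set $W_i(h)\subseteq T(h)$ with $|W_i(h)|\le s$ determines $Z_i$. Put $L=\ln|\mathrm{HS}(M)|$. Then the labels of the target on $Z_1\cup\cdots\cup Z_N$ can be found with at most*
$$\mathrm{TD}(\mathrm{HS}(M))+O\big(ns(\sqrt{NL}+L)\big)$$
*queries.*

*Proof.* We may assume that $N\ge1$. Put $\varepsilon=\min\{1/2,\ s^{-1}\sqrt{L/N}\}$. For each $h$, give $y\in T(h)$ the weight $|\{i\mid y\in W_i(h)\}|$. The total weight is at most $sN$. Let $R(h)\subseteq T(h)$ be the set provided by the net theorem for these weights. Its size is at most $r=\kappa n\varepsilon^{-1}\ln(1/\varepsilon)$. Note that $r\ge\max\{3,1/\varepsilon\}$, so $r/\ln r\le\kappa n/\varepsilon$.

*Step 1.* By Lemma 3, find $h$ that agrees with the target $c$ on $R(h)$. This takes at most $|R(h)|+O(nL/\varepsilon)$ queries.

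*Step 2.* Query $T(h)\setminus R(h)$. Call $i$ *bad* if $c$ and $h$ differ somewhere on $W_i(h)$. The learner now knows the bad indices. If $i$ is not bad, then $c$ agrees with $h$ on $Z_i$. The number of bad indices is at most the weight of the points of $T(h)$ where $c$ and $h$ differ. By the choice of $R(h)$, this is at most $\varepsilon sN$.

*Step 3.* For each bad $i$, apply Lemma 3 to the sets $W_i(g)$, $g\in\mathrm{HS}(M)$, with size bound $s+2$. It finds $g$ that agrees with $c$ on $W_i(g)$, and hence on $Z_i$. The terms $\ln(|V|/|V'|)$ of the successive applications sum to at most $L$. So this step takes at most $\varepsilon s^2N+(n+s+4)L$ queries.

In total we use at most
$$|T(h)|+O(nL/\varepsilon)+\varepsilon s^2N+(n+s+4)L$$
queries. Finally, $1/\varepsilon\le2+s\sqrt{N/L}$ and $\varepsilon s^2N\le s\sqrt{NL}$. □

**Theorem 11.** *Let $n\ge2$, $P\in\mathcal P(n,l,\gamma)$ and $M=P\cap\mathbb Z^n\neq\emptyset$. Then*
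$$0\le\mathrm{MEMB}(\mathrm{HS}(M))-\mathrm{TD}(\mathrm{HS}(M))=O_n\Big(\sqrt{l^{\lfloor n/2\rfloor}\log^n\gamma}\Big).$$

*Proof.* We have $|M|\le\gamma^{O_n(1)}$, so $L=O_n(\log\gamma)$. By Lemma 8, $M$ is a union of $O_n(l^{\lfloor n/2\rfloor}\log^{n-1}\gamma)$ cells (one cell if $P$ is a point). By Theorem 7, Lemma 10 applies to them with $s=O_n(1)$. □

The polytopes in Theorem 11 of [17] have teaching dimension $\Omega(l^{\lfloor n/2\rfloor}\log^{n-1}\gamma)$. For them, if $n\ge3$ is fixed, the ratio $\mathrm{MEMB}/\mathrm{TD}$ therefore tends to 1 as $\gamma\to\infty$.

We now come to the main result.

**Theorem 12.** *For all $n\ge3$ and $k\ge2$*
$$0\le\mathrm{MEMB}(\mathrm{HS}_k^n)-\mathrm{TD}(\mathrm{HS}_k^n)=O_n\big(\log^{(n-1)/2}k\big). \tag{3}$$
*Moreover, with an absolute constant,*
$$\mathrm{MEMB}(\mathrm{HS}_k^n)-\mathrm{TD}(\mathrm{HS}_k^n)=O\big(n^3\,10^n\log^{(n+1)/2}k\big). \tag{4}$$

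*Proof.* Here $L\le\ln(2k^{n^2})\le n^2\log k$.

To prove (3), apply Lemma 3 to the sets given by Lemma 9. After $O_n(\log k)$ queries the learner knows the target outside $O_n(1)$ known hyperplanes. Let $H$ be one of them that meets $E_k^n$, and let $P$ be the intersection of the cube with the affine hull of $H\cap E_k^n$. This affine hull is given by at most $n$ integer equations with coefficients bounded by $k^{O_n(1)}$. So $P\in\mathcal P(n,4n,k^{O_n(1)})$ and $\dim P\le n-1$.

By Lemma 8, $H\cap E_k^n$ is a union of $O_n(\log^{n-2}k)$ cells of $E_k^n$. By Theorem 7, Lemma 10 applies to the cells of all these hyperplanes, with $N=O_n(\log^{n-2}k)$ and $s=O_n(1)$. This gives (3).

To prove (4), cover $E_k$ by $\{0\}$, the non-empty sets
$$\{\xi\in E_k\mid(3/2)^j\le\xi<(3/2)^{j+1},\ \xi\le(k-1)/2\},\qquad j=0,1,\ldots,$$
and their images under $\xi\mapsto k-1-\xi$. There are at most $2(2+\log_{3/2}(k/2))\le4\log k$ of these intervals. Each of them, extended by twice its length on both sides, stays in $[0,k-1]$.

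Hence Corollary 5 applies to every product of $n$ such intervals. By Lemma 1, we may use Lemma 10 for these products with $s=2(n+1)5^n$ and $N\le(4\log k)^n$. Both $\sqrt{NL}$ and $L$ are at most $n2^n\log^{(n+1)/2}k$, and (4) follows. □

## 6 Bounds for the Teaching Dimension of Half-Spaces

To use (4) we need to know how the teaching dimension depends on $n$. Like Veselov [18], we average over a random congruence. The next lemma keeps the loss at a constant factor per coordinate. Put $H_k=1+\frac12+\cdots+\frac1k$, so that $H_k\ge\ln k+\frac12$.

**Lemma 13.** *Let $d\ge2$. There are a real number $\theta>1$ and a set $X\subseteq E_k^d$ with*
$$\frac{|X|}{\theta}\ge\frac2{ed}\Big(\frac{2H_k}e\Big)^{d-1}$$
*such that every $x\in X$ has an affine function $\psi_x$ with the following property. The set $\Gamma(x)=\{y\in E_k^d\mid\psi_x(y)\le\psi_x(x)\}$ has at most $\theta$ points, and each of them is at $\ell_\infty$-distance less than $\theta$ from $x$.*

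*Proof.* For $x\in E_k^d$ put $u_i=\min\{x_i,k-1-x_i\}$ and $\omega(x)=\prod_{i=1}^de(u_i+\frac12)$. For a given $x$, reflect coordinates so that $x_i=u_i$, and in these coordinates put $\psi_x(y)=\sum_iw_iy_i$, where $w_i=1/(u_i+\frac12)$. Then
$$|\Gamma(x)|\le\sum_{y\in\mathbb Z_{\ge0}^d}e^{\psi_x(x)-\psi_x(y)}=\prod_i\frac{e^{w_iu_i}}{1-e^{-w_i}}=\prod_i\frac e{2\sinh(w_i/2)}\le\omega(x).$$
The set $\Gamma(x)$ contains $x$ and is closed under decreasing a coordinate within $E_k$. So all coordinates of its points lie in $[0,\omega(x))$. Thus $X_\theta=\{x\mid\omega(x)\le\theta\}$ has the required property for any $\theta$.

Choose $\theta$ to maximize $\rho=|X_\theta|/\theta$. The least and greatest values $\omega_0,\omega_1$ of $\omega$ satisfy $\omega_0=(e/2)^d>1$ and $\omega_1\le k^d\omega_0$. Hence $\theta>1$ and
$$\sum_x\frac1{\omega(x)}=\int_{\omega_0}^{\omega_1}\frac{|X_\xi|}{\xi^2}\,d\xi+\frac{|X_{\omega_1}|}{\omega_1}\le\rho(d\ln k+1)\le\rho dH_k.$$
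On the other hand, the $j$th smallest of the $k$ numbers $2\min\{\xi,k-1-\xi\}+1$, $\xi\in E_k$, is at most $j$. So the sum on the left is at least $(2H_k/e)^d$. □

**Theorem 14.** *For all $n\ge3$ and $k\ge2$*
$$\frac1{8n^2}\Big(\frac{2H_k}e\Big)^{n-2}\le\mathrm{TD}(\mathrm{HS}_k^n)\le24n^3\big(2\lceil\log k\rceil\big)^{n-2}.$$

*Proof.* We begin with the lower bound. Take $\theta$ and $X$ from Lemma 13 with $d=n-1$. By Bertrand's postulate there is a prime $p$ with $2\theta<p\le4\theta$. Choose $a\in\{0,\ldots,p-1\}^d$ and an integer $b\in[-pk,pkd)$ uniformly and independently. For $(y,y_n)\in E_k^d\times E_k$ put
$$F(y,y_n)=a\cdot y-py_n-b,$$
and let $c\in\mathrm{HS}_k^n$ be given by $F\le0$. Call $x\in X$ *good* if

1. $a\cdot y\not\equiv a\cdot x\pmod p$ for all $y\in\Gamma(x)\setminus\{x\}$, and
2. $F(x,x_n)=0$ for some $x_n\in E_k$.

Each vector $y-x$ in the first condition is non-zero modulo $p$. So that condition, which depends only on $a$, holds with probability at least $1-\theta/p$. For every $a$, the second condition holds for exactly $k$ of the $pkn$ values of $b$. As $\frac14\le\theta/p\le\frac12$, the expected number of good points is at least
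$$\frac{|X|}{\theta n}\cdot\frac\theta p\Big(1-\frac\theta p\Big)\ge\frac3{16n}\cdot\frac2{e(n-1)}\Big(\frac{2H_k}e\Big)^{n-2}\ge\frac1{8n^2}\Big(\frac{2H_k}e\Big)^{n-2}.$$

Let $x$ be good. Any other zero $(y,y_n)$ of $F$ in $E_k^n$ has $y\ne x$ and $a\cdot y\equiv a\cdot x\pmod p$, so $\psi_x(y)>\psi_x(x)$. Since $F$ is integer-valued, for small $\varepsilon>0$ the inequality $F(y,y_n)<\varepsilon(\psi_x(y)-\psi_x(x))$ describes $c\setminus\{(x,x_n)\}$. Thus $(x,x_n)$ is essential for $c$, and the lower bound follows.

For the upper bound we use Shevchenko's separation property [16], as in [21, 4], and count dyadic boxes near a hyperplane, as in [14]. For a subclass of half-spaces, a bound of this form was obtained in [21].

Let $c$ be defined by $f(x)=b+\sum_ia_ix_i$. We may assume that all $a_i\ne0$. Divide $T(c)$ into $2^{n+1}$ groups according to the label and a nearest vertex of the cube. Consider one group. By symmetry we may take its vertex to be the origin, so that $0\le x_i\le(k-1)/2$ on the group. Put $q=\lceil\log k\rceil$ and
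$$\iota_i(x)=\lceil\log(x_i+1)\rceil\in\{0,\ldots,q-1\}.$$

Suppose that $\iota(y)\le\iota(x)$ coordinatewise for distinct points $x,y$ of the group. Then $y\le2x$, so $z=2x-y\in E_k^n$. If $z$ has the label of $x$ and $y$, then $x$ is not essential. If it has the other label, then $y$ is not essential. Hence $\iota$ maps the group injectively onto an antichain.

In $\{0,\ldots,q-1\}^n$, each hyperplane $\iota_j=\mathrm{const}$ or $\iota_j-\iota_i=\mathrm{const}$ is a union of at most $q^{n-2}$ chains. So it is enough to cover the antichain by $3n^3$ such hyperplanes.

The origin needs one hyperplane. For any other point $x$ of the group, choose $j$ maximizing $m=|a_j|x_j>0$. If $x_j=1$, then $\iota_j=1$. Let $x_j\ge2$. The two neighbours of $x$ in the $j$th direction belong to $E_k^n$, and they have different labels because $x$ is essential. So $|f(x)|<|a_j|\le m/2$. It follows that $|b|<2nm$, and that one of the $n$ numbers $|b|$, $|a_i|x_i$ ($i\ne j$) exceeds $m/(2n)$. We use that $\iota_i=\lfloor\log x_i\rfloor+1$ for $x_i\ge1$.

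- If $|b|>m/(2n)$, then $\log x_j$ lies in an interval of length $2\log(2n)$ that depends only on $f$ and $j$. So $\iota_j$ takes at most $2\log n+4$ values.
- If $|a_i|x_i>m/(2n)$, then $\log x_j-\log x_i$ lies in an interval of length $\log(2n)$ that depends only on $f$, $i$ and $j$. So $\iota_j-\iota_i$ takes at most $\log n+4$ values.

The number of hyperplanes is therefore at most
$$1+n+n(2\log n+4)+n(n-1)(\log n+4)\le n(n+1)(\log n+4)\le3n^3 .$$
Thus $|T(c)|\le2^{n+1}\cdot3n^3q^{n-2}=24n^3(2q)^{n-2}$. □

**Corollary 15.** *1) There are absolute constants $C_1,C_2>0$ such that for all $n\ge3$ and $k\ge2$*
$$(C_1\log k)^{n-2}\le\mathrm{TD}(\mathrm{HS}_k^n)\le\mathrm{MEMB}(\mathrm{HS}_k^n)\le(C_2\log k)^{n-2}.$$

*2) As $k\to\infty$,*
$$\sup_{n\ge4}\frac{\mathrm{MEMB}(\mathrm{HS}_k^n)}{\mathrm{TD}(\mathrm{HS}_k^n)}=1+O\big(\log^{-1/2}k\big).$$

*3) For each fixed $k>2^{400}$, the ratio $\mathrm{MEMB}(\mathrm{HS}_k^n)/\mathrm{TD}(\mathrm{HS}_k^n)$ tends to 1 exponentially fast as $n\to\infty$.*

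*Proof.* The first assertion follows from Theorem 14, together with (3) for $n=3,4$ and (4) for $n\ge5$.

Divide (4) by the lower bound of Theorem 14. Since $10e/(2\ln2)<20$, we get
$$\frac{\mathrm{MEMB}(\mathrm{HS}_k^n)}{\mathrm{TD}(\mathrm{HS}_k^n)}=1+O\Big(\Big(\frac{400}{\log k}\Big)^{(n-5)/2}\Big).$$
This proves the third assertion, and the second for $n\ge6$. For $n=4,5$, (3) and Theorem 14 show that the ratio is $1+O(\log^{-(n-3)/2}k)$. □

## 7 Related Results and Open Problems

Inferring many labels from a few queries is the basis of the work of Kane, Lovett, Moran and Zhang on comparison queries [10]. Nets were used for the dual problem of point location by Meiser [13]. Wang and Dughmi [19] consider sets that determine a sample by means of points outside it. There any real point may be queried, whereas Theorem 7 uses only points of $T(h)$.

The second assertion of Corollary 15 does not extend to $n=2$, because $\mathrm{TD}(\mathrm{HS}_k^2)=4$ and $\mathrm{MEMB}(\mathrm{HS}_k^2)=\Theta(\log k)$ (see [3, 17]). For $n=3$ the error term in (3) has the order of the main term, and we do not know whether the ratio tends to 1. For $n\ge4$ we do not know whether the exponent $(n-1)/2$ is best possible.

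For $n\ge4$, the quotients $\mathrm{MEMB}(\mathrm{HS}_k^n)/\log^{n-2}k$ and $\mathrm{TD}(\mathrm{HS}_k^n)/\log^{n-2}k$ have the same limit points as $k\to\infty$. We have not shown that they converge. The bases of the two bounds in Theorem 14 differ asymptotically by the factor $e/\ln2<4$, and it would be interesting to close this gap. Finally, we make no claim about the running time of the learner.
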